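\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{note}[theo]{Note}
\newtheorem{algo}[theo]{Algorithm}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[Stable phase retrieval of analytic signals]{Stable and efficient phase retrieval of analytic signals from $(1+\eps)N$ STFT measurements}
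\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An analytic signal of length $N$ has $N$ real degrees of freedom. Li, Wang and Han proved that about $3N/2$ exact magnitudes of the short-time Fourier transform (STFT) determine a generic one. We show that $(1+\eps)N$ magnitudes suffice for recovery that is both stable and efficient. For a single randomly drawn window and random sampling points, each analytic signal is recovered with high probability, up to a global phase, in polynomial time. The error is at most $\eps^{-C}$ times the $\ell^1$ norm of the noise, for unit signals and independently of $N$. The noise may be adversarial, and $\eps^CN$ measurements may in addition be corrupted arbitrarily. No measurement system can work with fewer than $N-1$ magnitudes, and with $(1+\eps)N$ magnitudes a noise amplification of order $\eps^{-1/2}$ is unavoidable. The same theorem recovers an arbitrary vector in $\C^n$ from $(2+\eps)n$ aperiodic STFT magnitudes. As an application, the instantaneous frequency is stably recovered at the same sampling rate.
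\end{abstract}
\maketitle

\section{Introduction}

In phase retrieval (PR) one observes the intensities $|\langle\bz,\varphi_j\rangle|^2$, $1\le j\le m$, and seeks the signal $\bz\in\C^N$ up to a unimodular factor. In ptychography, audio processing and pulse characterization the vectors $\varphi_j$ are time-frequency shifts of a window $\bw\in\C^N$. The data are then squared magnitudes of the short-time Fourier transform (STFT)
\begin{equation}\label{stft}
V_{\bw}\bz(k,t)=\sum_{u=0}^{N-1}\bz_u\bw_{t-u}e^{-2\pi\bi ku/N},\qquad k,t\in\Z_N .
\end{equation}

The results on the number of measurements for STFT-PR are of two kinds. Uniqueness theorems use a small multiple of $N$ exact measurements and apply to generic signals \cite{BCE,JEH}. Theorems that also give an efficient algorithm and control the noise use more, for example $O(N\log N)$ time-frequency structured measurements in \cite{PS}. There is a similar gap for unstructured measurements. Almost every vector in $\C^n$ is determined by $2n$ suitable intensities, and this number is minimal \cite{Xu}. For random unitary measurements, however, the best known efficient algorithm needs about $2.265n$ of them, even for a random signal \cite{MLKZ}.

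A signal $\bz\in\C^N$ is \emph{analytic} \cite{Marple} if its discrete Fourier transform (DFT) $\widehat\bz_l=\sum_u\bz_ue^{-2\pi\bi lu/N}$ vanishes for $N/2<l<N$ and is real at $l=0$ and, for even $N$, at $l=N/2$. These signals form a real vector space $\C^N_A$ of dimension $N$. Li, Wang and Han \cite{LWH} showed that $3\lfloor N/2\rfloor+1$ STFT magnitudes determine a generic analytic signal, and that $3N/2-1$ suffice for even $N$ and two analytic windows. They choose measurements in which a small part of the spectrum appears alone. That part is found first, and it then serves as a reference for the rest. Each new coefficient costs three measurements. The recursion can degenerate, and no bound on the propagation of noise is given.

This leaves the question of how many STFT measurements are needed when one asks for a stable and efficient reconstruction, with no genericity assumption. We prove that the answer is asymptotically the dimension $N$.

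\subsection{Main result}
Throughout, $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm.

\begin{defi}
Put $\dist(\bz,\bz')=\min_\theta\|\bz-e^{\bi\theta}\bz'\|$. For $\be\in\R^m$ and $k\ge0$ put
\[
\sigma_k(\be)=\min_{|S|\le k}\sum_{j\notin S}|\be_j| .
\]
This is the $\ell^1$ norm of $\be$ after its $\lfloor k\rfloor$ largest entries have been deleted.
\end{defi}

The next statement collects what Theorems \ref{first}, \ref{second} and \ref{third} give for analytic signals.

\begin{theo}\label{main}
There is an absolute constant $C_0$ such that the following holds for $0<\eps\le1/2$ and $N\ge\eps^{-C_0}$.

{\rm(1)} One can draw at random a window $\bw\in\C^N$ with $\|\bw\|=1$ and $m\le(1+\eps)N$ points $(k_j,t_j)\in\Z_N^2$ so that, for every nonzero $\bz\in\C_A^N$, the following event has probability at least $1-\eps$. For all $\be\in\R^m$ and all integers $h\ge1$, an algorithm that runs in time polynomial in $N$ and $h$ computes from the data $|V_\bw\bz(k_j,t_j)|^2+\be_j$ a signal $\tilde\bz$ with
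\begin{equation}\label{mainbound}
\dist(\tilde\bz,\bz)\le\eps^{-C_0}\,\frac{\sigma_{\eps^{C_0}N}(\be)}{\|\bz\|}+2^{-h}\|\bz\| .
\end{equation}

{\rm(2)} Whatever unit-norm windows, sampling points and algorithm are used, such a guarantee is impossible for $m<N-1$. For $m\le(1+\eps)N$ the factor $\eps^{-C_0}$ in \eqref{mainbound} cannot be replaced by a number less than $\eps^{-1/2}/28$.
\end{theo}

\begin{rem}
(1) The mean of $|V_\bw\bz|^2$ over $\Z_N^2$ is $\|\bz\|^2/N$, so $\|\be\|_1/\|\bz\|^2$ is the natural relative noise level. For fixed $\eps$, its amplification in \eqref{mainbound} does not depend on $N$. The noise may depend on the signal, the window and the points. If at most $\eps^{C_0}N$ measurements are wrong, the output converges to $\bz$ up to a phase.
(2) The choice $\eps=N^{-c}$ gives efficient recovery from $N+N^{1-c}$ measurements, with polynomial noise amplification and failure probability $N^{-c}$.
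(3) The exceptional event has to depend on $\bz$. Indeed, $\C_A^N$ contains a complex subspace of dimension $\lceil N/2\rceil-1$, so one system that determines all analytic signals needs $2N-O(\log N)$ vectors \cite{HMW}.
\end{rem}

\begin{rem}
The spectrum of our window is the product of a periodic random amplitude and a sum of two polynomial chirps. Since $\widehat\bz$ occupies only half of the band, the window can be shifted in frequency by many periods without wrapping around. All measurements therefore see the same reweighted spectrum. Whatever $\bz$ is, the random weights concentrate almost all of its energy on a few unknown residue classes. This part is heavily oversampled and can be computed first. As in \cite{LWH} it then acts as a reference, but here for all remaining coefficients at once. The remaining problem is nearly linear, and the main work is to show that it is well conditioned as soon as the equations slightly outnumber the real unknowns.
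\end{rem}

The instantaneous frequency (IF) of $\bz$ is $\phi_u=\arg(\bz_u\overline{\bz}_{u-1})$, $u\in\Z_N$, with an arbitrary value where the product vanishes. Its exact recovery is the application given in \cite{LWH}. Theorem \ref{main} makes it stable.

\begin{prop}
In the situation of Theorem {\rm\ref{main}(1)}, let $\tilde\phi$ be the IF of $\tilde\bz$, and let $\Delta$ be the right-hand side of \eqref{mainbound}. Then
\[
\sum_u|\bz_u\bz_{u-1}|\,\big|e^{\bi\tilde\phi_u}-e^{\bi\phi_u}\big|\le2\Delta(2\|\bz\|+\Delta).
\]
\end{prop}
\begin{proof}
A global phase does not affect the IF, so assume $\|\tilde\bz-\bz\|\le\Delta$. The $u$-th term is at most $2|\tilde\bz_u\overline{\tilde\bz}_{u-1}-\bz_u\overline\bz_{u-1}|$. Now sum and use the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Comparisons with the existing results}

\begin{note}
Compared with \cite{LWH}, Theorem \ref{main} lowers the sampling ratio from $3/2$ to $1+\eps$, applies to each analytic signal, and controls noise and gross errors. On the other hand, \cite{LWH} allows a wide class of bandlimited windows and coarse time steps, while we use a designed window of full bandwidth and time step one. We have made no effort to optimize $C_0$, which is large.
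\end{note}

\begin{note}
Cand\`es and Li \cite{CL} obtained a dimension-free bound in terms of the $\ell^1$ norm of the noise from $Cn$ Gaussian measurements in $\C^n$, with $C$ large. Duchi and Ruan \cite{DR} allow gross errors in the same regime. Explicit systems of $4n-4$ vectors with efficient recovery, for signals satisfying a nonvanishing condition, appear in \cite{PYB}. Near the minimal ratio, lattice reduction works for real Gaussian measurements when the noise is exponentially small \cite{SZB}. Spatially coupled Gaussian matrices allow message passing to reach the asymptotic Bayes error of the uncoupled model, for a known signal prior with nonzero mean \cite{PHV}. Minimum-phase methods \cite{HES,MAS} add a strong known reference to the signal. Our theorem uses time-frequency shifts of one window, and needs neither a prior nor an external reference.
\end{note}

\begin{note}
Guillemet, Unser and Dong \cite{GUD} show that coarse-to-fine recovery lowers the sampling ratio for Gaussian measurements when the signal is concentrated in a known subspace. In our setting the window creates the concentration, by random scaling in the spirit of precision sampling \cite{AKO}. Polynomial chirps with small correlations go back to Alltop \cite{Alltop}. Our algorithm adapts the truncated spectral method \cite{CC} and the prox-linear method \cite{DR}. Theorem \ref{first} is an embedding of Kashin type; see \cite{LPRTV} for matrices with independent entries. Its proof uses resolvents, as in \cite{SV}, and the small-ball method \cite{KM}.
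\end{note}

\section{Preliminary}\label{prelim}

Let $\omega=e^{2\pi\bi/N}$, and let $n\ge2$ satisfy $2n-2\le N$. Suppose that $\widehat\bz$ is supported in $\{0,\dots,n-1\}$; for analytic signals $n=\lfloor N/2\rfloor+1$. Inserting the inverse DFT of $\bw$ in \eqref{stft} gives
\begin{equation}\label{fourier}
|V_\bw\bz(-\kappa,t)|=\frac1N\Big|\sum_{l=0}^{n-1}\widehat\bz_l\,\widehat\bw_{l+\kappa}\,\omega^{lt}\Big|,\qquad0\le\kappa\le n-2 .
\end{equation}
The indices $l+\kappa$ are at most $2n-3<N$. We therefore work with an arbitrary vector $x=(x_0,\dots,x_{n-1})\in\C^n$ in place of $\widehat\bz$.

Until the end of the proof of Theorem \ref{second}, $\eps$ is smaller than a suitable absolute constant. We put
\begin{gather*}
Q=\lceil1/\eps\rceil,\qquad J=Q^4,\qquad\tau=\eps^4,\qquad D=2\lceil\eps^{-9}\rceil,\\
q=Q^A,\qquad\rho=q^B,\qquad\beta=\rho^{-1/2},\qquad m=\lceil(2+20\eps)n\rceil,
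\end{gather*}
and assume $n\ge\rho$. Here $A$ and $B$ are large absolute integers. The letters $C,c$ denote positive absolute constants that do \emph{not} depend on $A$ or $B$. Thus any finite number of inequalities $\eps^{-C}\le q^c$ hold once $A$ is large, and any finite number of inequalities $q^C\le\rho^c\le n^c$ hold once $B$ is large. We use such inequalities freely. Note that $2n\le m\le3n$.

A \emph{class} is a residue class modulo $q$ in $\{0,\dots,n-1\}$. Let $P_r$ be the coordinate projection onto class $r$, and put
\[
\|d\|_{2,1}=\sum_{r=0}^{q-1}\|P_rd\|\le\sqrt q\,\|d\|,\qquad a\cdot d=\sum_la_ld_l .
\]
We write $\|\cdot\|_F$ for the Frobenius norm. When $\C^n$ is viewed as a real space, its inner product is $\langle d,d'\rangle=\Re(d^*d')$.

\begin{defi}\label{design}
Fix a prime $p$ with $2n/q<p\le4n/q$. Make the following random choices independently.

(i) \emph{Amplitudes.} For $0\le r<q$ choose $\ell_r\in\{0,\dots,A\}$ with $\PP(\ell_r\ge i)=Q^{-i}$ for $0\le i\le A$. Put $M_l=\rho^{\ell_r}$ when $l\equiv r\pmod q$, and $M=\diag(M_0,\dots,M_{n-1})$.

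(ii) \emph{Chirps.} For $0\le r<q$ choose $f_{r,1},f_{r,2}$ uniformly among the polynomials over $\F_p$ of degree at most $D$. For $0\le qu+r\le2n-3$ put
\[
g_{qu+r}=2^{-1/2}\big(e^{2\pi\bi f_{r,1}(u)/p}+e^{2\pi\bi f_{r,2}(u)/p}\big).
\]

(iii) \emph{Points.} Let $R=q\Z\cap[0,n-2]$. Choose $(\kappa_j,t_j)$, $1\le j\le m$, uniformly in $R\times\Z_N$.

The window is given by $\widehat\bw_l=c_\bw M_lg_l$ for $0\le l\le2n-3$ and $\widehat\bw_l=0$ otherwise, where $c_\bw>0$ makes $\|\bw\|=1$. The sampling points are $(-\kappa_j,t_j)$.
\end{defi}

For $(\kappa,t)$ uniform in $R\times\Z_N$, let $a=(g_{l+\kappa}\omega^{lt})_{0\le l<n}$, and let $a_j$ be the vector belonging to $(\kappa_j,t_j)$. By \eqref{fourier}, the noiseless data are known multiples of $|a_j\cdot Mx|^2$. We write $\E_a,\PP_a$ for averages over $(\kappa,t)$ with $g$ fixed, and $\E_m$ for the empirical mean over $j=1,\dots,m$. Since $|g_l|^2\le2$, orthogonality in $t$ gives
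\begin{equation}\label{L2}
\E_a|a\cdot d|^2\le2\|d\|^2 .
\end{equation}
Also $|R|\ge n/(2q)\ge p/8$.

The values of a random polynomial at $D$ distinct points are independent and uniform, and $p>D$. Hence we have the following \emph{moment identity}. A polynomial of degree at most $D$ in the $g_l,\bar g_l$ has the same expectation as if the $g_l$ were independent copies of
\[
\xi=2^{-1/2}(\zeta+\zeta'),
\]
with $\zeta,\zeta'$ independent and uniform on the unit circle. The law of $\xi$ is rotation invariant, $\E|\xi|^2=1$ and $\E|\xi|^4=3/2$.

We shall use four known results.

\begin{prop}[Weil's bound, {\cite[Theorem 5.38]{LN}}]\label{weil}
If $f\in\F_p[u]$ has degree $k$ with $1\le k<p$, then $|\sum_{u\in\F_p}e^{2\pi\bi f(u)/p}|\le(k-1)\sqrt p$.
\end{prop}

\begin{prop}[decoupling, {\cite[Theorem 3.1.1]{dlPG}}]\label{decouple}
Let $(\xi_i)$ be a finite sequence of independent random variables, and let $(\xi^{(1)}_i),\dots,(\xi_i^{(k)})$ be independent copies of it, $k\le4$. For bounded measurable functions $F_{i_1\dots i_k}$ with values in a finite-dimensional normed space,
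\[
\E\Big\|\sum F_{i_1\dots i_k}(\xi_{i_1},\dots,\xi_{i_k})\Big\|^4\le C\,\E\Big\|\sum F_{i_1\dots i_k}(\xi^{(1)}_{i_1},\dots,\xi^{(k)}_{i_k})\Big\|^4,
\]
where the sums run over tuples of distinct indices.
\end{prop}

The next statement combines symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT} with the bounded differences inequality \cite{McD}.

\begin{prop}\label{contract}
Let $X_1,\dots,X_k$ be independent copies of a bounded random vector $X$ in a Euclidean space, and let $\mathcal S$ be a bounded set in that space. Put $\mathcal R=\E\sup_{v\in\mathcal S}|k^{-1}\sum_j\pm\langle X_j,v\rangle|$, with independent uniform signs. If $\psi:\R\to[0,1]$ is $1$-Lipschitz, $\psi(0)=0$ and $\theta>0$, then with probability at least $1-e^{-2\theta^2k}$
\[
\sup_{v\in\mathcal S}\Big|\frac1k\sum_j\psi(\langle X_j,v\rangle)-\E\psi(\langle X,v\rangle)\Big|\le4\mathcal R+\theta .
\]
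\end{prop}

Suppose that $k=m$, that $X\in\C^n$ has entries bounded by $\sqrt2$, and that $\mathcal S\subset\{\|v\|_{2,1}\le\Theta\}$. Then $\|P_rX\|^2\le4n/q$, so $\E\|m^{-1}\sum\pm P_rX_j\|^4\le12/q^2$. Bounding the maximum over $r$ by the $\ell^4$ norm gives
\begin{equation}\label{rad}
\mathcal R\le2\Theta q^{-1/4}.
\end{equation}

\begin{prop}[Tikhomirov]\label{tikh}
Let $X\in\R^d$ be random, with $\|X\|^2\le d$ and $\E\langle X,v\rangle^4\le\|v\|^4$ for all $v$. If $k\ge2d$, then with probability at least $1-3/d$ independent copies of $X$ satisfy
\[
\Big\|\frac1k\sum_{j=1}^kX_jX_j^T-\E XX^T\Big\|\le C(d/k)^{1/4}.
\]
\end{prop}
\begin{proof}
Consider a centered vector with identity covariance, norm at most $2\sqrt d$, and fourth moments of unit marginals at most $C$. For it, \cite[Theorem 1]{Tikh} gives the bound $C(d/k)^{1/2}\log^4(k/d)\le C(d/k)^{1/4}$ with probability at least $1-1/d$. To reduce to this case, center $X$ by a random sign. Let $U=(I-\E XX^T)^{1/2}$, and let $\eta$ be an independent vector of random signs. The result applies to $\eta$ and to $X^\pm=X\pm U\eta$, and
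$XX^T=\frac12X^+(X^+)^T+\frac12X^-(X^-)^T-U\eta\eta^TU$.
\end{proof}

We apply this to complex vectors by separating real and imaginary parts.

\section{Main results}

\subsection{Several lemmas}
We begin with the effect of the amplitudes.

\begin{lem}\label{mask}
Let $x\ne0$ and $y=Mx$. With probability at least $1-C\eps$, the restriction $y_0$ of $y$ to some union of at most $J$ classes satisfies $\|y-y_0\|\le\sqrt q\,\rho^{-1}\|y_0\|$.
\end{lem}
\begin{proof}
Consider only classes with $P_rx\neq0$. We may assume that there are more than $J$ of them. Put $k_r=\lfloor\log_\rho\|P_rx\|\rfloor+\ell_r$, so that $\rho^{k_r}\le\|P_ry\|<\rho^{k_r+1}$. Let $\chi(k)=\sum_r\PP(k_r\ge k)$, and let $k$ be the largest integer with $\chi(k)\ge Q$. By independence, some $k_r$ is at least $k$ except with probability $e^{-Q}$. For every integer $i$,
\[
\PP(\ell_r\ge i-2)\le Q^2\,\PP(\ell_r\ge i)+Q^{1-A}.
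\]
Therefore $\chi(k-1)\le Q^2\chi(k+1)+Q\le2Q^3$. By Markov's inequality, the set $\{r:k_r\ge k-1\}$ has at most $Q^4$ elements except with probability $2/Q$. Let $y_0$ be the restriction of $y$ to these classes. Then $\|y_0\|\ge\rho^k$, while every other class has $\|P_ry\|<\rho^{k-1}$.
\end{proof}

The next lemma lists the properties of the chirps that do not involve the signal.

\begin{lem}\label{chirp}
With probability at least $1-\eps$ over $g$, all $K\in\C^{n\times n}$ and $d\in\C^n$ satisfy
\begin{align}
\E_a|a^TK\bar a-\tr K|^2&\le64D^2q\|K\|_F^2,\label{herm}\\
\E_a|a^TKa|^2&\le4qn^{3/4}\|K\|_F^2,\label{bil}\\
(\E_a|a\cdot d|^4)^{1/2}&\le9D\|d\|_{2,1}^2.\label{L4}
\end{align}
\end{lem}
\begin{proof}
Except with probability $4q^2/p$, the coefficients of $u^D$ in the $2q$ polynomials are nonzero and distinct. Assume this. Every residue modulo $N$ contains at most two differences $\eta=l-l'$. So Parseval's identity in $t$ bounds the left-hand side of \eqref{herm} by
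\begin{equation}\label{lags}
\frac2{|R|}\sum_\eta\sum_{\kappa\in R}\Big|\sum_lK_{l,l-\eta}\,(g_{l+\kappa}\bar g_{l-\eta+\kappa}-\delta_{\eta,0})\Big|^2 .
\end{equation}
Fix $\eta$ and a class $r$. Write $l=qu+r$, $l-\eta=q(u+u_0)+r'$ and $\kappa=qv$. Here $u_0$ and $r'$ depend only on $r$ and $\eta$. The factor in parentheses is $F(u+v)$, where
\[
F(u)=\frac12\sum_{i,i'=1}^2e^{2\pi\bi(f_{r,i}(u)-f_{r',i'}(u+u_0))/p}-\delta_{\eta,0},\qquad u\in\F_p .
\]
If $\eta=0$, the two terms with $i=i'$ cancel $\delta_{\eta,0}$. If $\eta\ne0$ and $r'=r$, then $0<|u_0|<p$. So every remaining phase has degree $D$ or $D-1$. By Proposition \ref{weil}, the DFT of $F$ is bounded by $2D\sqrt p$. Hence
\[
\sum_{v\in\F_p}\Big|\sum_uc_uF(u+v)\Big|^2\le4D^2p\sum_u|c_u|^2
\]
for all $(c_u)\in\C^p$. Suppose that the nonzero rows of $K$ lie in $k$ classes. Splitting the inner sum in \eqref{lags} by classes and using Cauchy--Schwarz, we bound \eqref{lags} by $64D^2k\|K\|_F^2$. The case $k=q$ is \eqref{herm}. The case $k=1$, $K=dd^*$ gives \eqref{L4} for $d$ supported in one class, and the triangle inequality in $L^4$ gives it in general.

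For \eqref{bil}, define $\Gamma_{s,\eta}=g_{(s+\eta)/2}\,g_{(s-\eta)/2}$, where undefined entries are zero. Then $g_{l+\kappa}g_{l'+\kappa}=\Gamma_{l+l'+2\kappa,\,l-l'}$. Grouping terms by $l+l'$ and using Parseval's identity as above, we get
\[
\E_a|a^TKa|^2\le2|R|^{-1}\|\Gamma\|^2\|K\|_F^2 .
\]
By the moment identity, $\E\,\Gamma_{s,\eta}\bar\Gamma_{s',\eta}\Gamma_{s',\eta'}\bar\Gamma_{s,\eta'}$ vanishes unless $s+\eta\in\{s'\pm\eta,s\pm\eta'\}$. This leaves $O(n^3)$ quadruples. So $\E\|\Gamma\|^4\le\E\tr(\Gamma\Gamma^*)^2\le Cn^3$, and $\|\Gamma\|^2\le n^{7/4}$ except with probability $Cn^{-1/2}$.
\end{proof}

We next estimate the moments that involve a fixed signal.

\begin{lem}\label{signal}
Fix a unit vector $y\in\C^n$, and put
\[
G=\E_a|a\cdot y|^2\,\bar aa^T,\qquad H=\E_a(\overline{a\cdot y})^2aa^T .
\]
With probability at least $1-C\eps$ over $g$,
\begin{gather}
\big|\E_a|a\cdot y|^2-1\big|\le n^{-1/8},\qquad\E_a|a\cdot y|^8\le\eps^{-1},\qquad\PP_a(|a\cdot y|<\tau)\le\eps,\label{scalar}\\
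\big\|G-I-yy^*+\tfrac12\diag(|y_l|^2)\big\|\le n^{-1/8},\qquad
\big\|H-2\bar y\bar y^T+\tfrac12\diag(\bar y_l^2)\big\|\le n^{-1/8}.\label{GH}
\end{gather}
\end{lem}
\begin{proof}
\textbf{Step 1: the scalar estimates.} The number $\E_a|a\cdot y|^2$ is a convex combination of the averages $|R|^{-1}\sum_\kappa|g_{l+\kappa}|^2$. These have mean $1$ and variance at most $1/|R|$, so Chebyshev's inequality gives the first estimate. The moment identity and Khintchine's inequality give $\E\,\E_a|a\cdot y|^8\le C$, and Markov's inequality gives the second.

For the third, fix $(\kappa,t)$ and let $\psi$ be the characteristic function of $\Re(a\cdot y)$. If the $g_l$ were independent copies of $\xi$, it would be
\[
\psi_0(s)=\prod_lJ_0(s|y_l|/\sqrt2)^2\le\prod_l(1+cs^2|y_l|^2)^{-1/2}\le(1+cs^2)^{-1/2}.
\]
Here we used the bound $|J_0(s)|\le(1+cs^2)^{-1/4}$ for the Bessel function. The moments agree up to the even order $D$. Thus Taylor's formula and Khintchine's inequality give $|\psi(s)-\psi_0(s)|\le2(Cs^2/D)^{D/2}\le\tau$ for $|s|\le1/\tau$. By Esseen's inequality \cite{Esseen},
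\[
\PP(|\Re(a\cdot y)|\le\tau)\le C\tau\int_{-1/\tau}^{1/\tau}|\psi(s)|\,ds\le C\tau\log(1/\tau)\le C\eps^2 .
\]
Average over $(\kappa,t)$ and apply Markov's inequality.

\textbf{Step 2: expansion of $G$ and $H$.} Averaging over $t$ gives
\begin{align*}
G_{ll'}&=\frac1{|R|}\sum_{\kappa\in R}\ \sum_{j-j'\equiv l-l'}y_j\bar y_{j'}\,\bar g_{l+\kappa}g_{l'+\kappa}g_{j+\kappa}\bar g_{j'+\kappa},\\
H_{ll'}&=\frac1{|R|}\sum_{\kappa\in R}\ \sum_{j+j'\equiv l+l'}\bar y_j\bar y_{j'}\,g_{l+\kappa}g_{l'+\kappa}\bar g_{j+\kappa}\bar g_{j'+\kappa},
\end{align*}
with congruences modulo $N$. In both sums any three of $l,l',j,j'$ determine the fourth. Pairing indices and using $\E|\xi|^4=3/2$, we see that the matrices in \eqref{GH} are $G-\E G$ and $H-\E H$.

Let $\|K\|_{S_4}^4=\tr(KK^*)^2$, so that $\|K\|\le\|K\|_{S_4}\le\|K\|_F$. By Markov's inequality it suffices to prove
\begin{equation}\label{S4}
\E\|G-\E G\|_{S_4}^4+\E\|H-\E H\|_{S_4}^4\le Cq^3/n .
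\end{equation}
These are expectations of polynomials of degree $16$, so we may take the $g_l$ to be independent copies of $\xi$. We treat $G$ and $H$ together and split the quadruples $(l,l',j,j')$ into groups.

\textbf{Step 3: coinciding indices.} Fix a quadruple. The summand for a given $\kappa$ shares a variable with at most $16$ others. Therefore the centered average over $\kappa$ has $L^4$ norm at most $C|y_jy_{j'}|\,|R|^{-1/2}$.

The quadruples with $l=l'$ give a diagonal matrix. For each $l$ we have $\sum|y_jy_{j'}|\le1$, so this group contributes at most $Cn/|R|^2$ to \eqref{S4}.

Next take $l\ne l'$ and $\{j,j'\}\cap\{l,l'\}\neq\emptyset$. Each pair $(l,l')$ and each pair $(j,j')$ belongs to at most four such quadruples. So the squared $L^4$ norms of the entries sum to at most $C/|R|$. By Minkowski's inequality, the fourth moment of the Frobenius norm is at most $C/|R|^2$.

\textbf{Step 4: the remaining terms.} Now $l\ne l'$ and $\{j,j'\}\cap\{l,l'\}=\emptyset$, and all terms have mean zero. Apply Proposition \ref{decouple} with $k=4$ to those with $j\ne j'$, and with $k=3$ to those with $j=j'$. In each case we are left with a matrix
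\[
W_{ll'}=\frac1{|R|}\sum_{\kappa\in R}F_\kappa(l,l')\,\xi_{l+\kappa}\,\xi'_{l'+\kappa}.
\]
Here $(\xi_i)$ and $(\xi_i')$ are sequences of independent copies of $\xi$, and $F$, $(\xi_i)$, $(\xi'_i)$ are independent. Each $F_\kappa(l,l')$ is a sum over $j$ of independent centered terms bounded by $2|y_jy_{j'}|$. Hence
\[
\|F_\kappa(l,l')\|_{L^4}^2\le C\pi_{ll'},\qquad\pi_{ll'}=\sum|y_j|^2|y_{j'}|^2,
\]
where the sum runs over the pairs $(j,j')$ satisfying the congruence. All row and column sums of $(\pi_{ll'})$ are at most $1$.

Expand $\E\|W\|_{S_4}^4=\sum\E\,W_{l_1l_1'}\bar W_{l_2l_1'}W_{l_2l_2'}\bar W_{l_1l_2'}$, using shifts $\kappa_1,\dots,\kappa_4$ in the four factors. By H\"older's inequality each term has modulus at most
\[
C|R|^{-4}(\pi_{l_1l_1'}\pi_{l_2l_1'}\pi_{l_2l_2'}\pi_{l_1l_2'})^{1/2}.
\]
By rotation invariance, it vanishes unless one condition in each of the following lines holds:
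\begin{align*}
&\text{(a) }\ \kappa_1=\kappa_4,\ \kappa_2=\kappa_3;&&\text{(b) }\ l_1+\kappa_1=l_2+\kappa_2,\ \ l_2+\kappa_3=l_1+\kappa_4;\\
&\text{(a$'$) }\kappa_1=\kappa_2,\ \kappa_3=\kappa_4;&&\text{(b$'$) }l_1'+\kappa_1=l_2'+\kappa_4,\ \ l_2'+\kappa_3=l_1'+\kappa_2 .
\end{align*}
In the cases (a,a$'$) and (b,b$'$), the shift $\kappa_1$ and the four indices determine the other shifts. By Cauchy--Schwarz, the square roots then sum to at most $|R|(\sum\pi_{ll'})^2\le|R|n^2$. In the case (a,b$'$) we have $l_1'=l_2'$, and the sum is at most $|R|^2\sum_{l'}(\sum_l\pi_{ll'})^2\le|R|^2n$. The case (b,a$'$) is symmetric. Thus
\[
\E\|W\|_{S_4}^4\le C\big(n^2|R|^{-3}+n|R|^{-2}\big)\le Cq^3/n .
\]
This proves \eqref{S4}.
\end{proof}

We say that $g$ is \emph{good for} a unit vector $y$ if the conclusions of Lemmas \ref{chirp} and \ref{signal} hold. The derivative of the intensity at $y$ is $d\mapsto2\Re(\overline{a\cdot y}\;a\cdot d)$. It vanishes at $\bi y$, so we study it on the orthogonal complement
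\[
T_y=\{d\in\C^n:\Im(y^*d)=0\},
\]
a real space of dimension $2n-1$. Define
\[
L(d)=\frac{\Re(\overline{a\cdot y}\;a\cdot d)}{|a\cdot y|}\quad\text{if }|a\cdot y|\ge\tau,\qquad L(d)=0\quad\text{otherwise}.
\]
Then $|L(d)|\le|a\cdot d|$ and $\tau|L(d)|\le|\Re(\overline{a\cdot y}\;a\cdot d)|$.

\begin{lem}\label{smallball}
Let $g$ be good for $y$.

{\rm(i)} If $d\in T_y$, $\|d\|=1$ and $\|d\|_{2,1}\le\Theta$, then
\[
\E_a\min(|L(d)|,1)\ge\alpha(\Theta):=\eps\,(200D\Theta^2)^{-4}.
\]

{\rm(ii)} If $d_1,\dots,d_k$ are orthonormal in $T_y$ and $k\ge n^{7/8}$, then $\PP_a(\sum_iL(d_i)^2<k/4)\le2\eps$.
\end{lem}
\begin{proof}
(i) Let $Y=\Re(\overline{a\cdot y}\;a\cdot d)$ and $\theta=y^*d\in\R$. By \eqref{GH},
\[
\E_aY^2=\tfrac12\big(d^*Gd+\Re\,d^THd\big)\ge\tfrac12\Big(1+3\theta^2-\sum_l(\Re\,\bar y_ld_l)^2\Big)-n^{-1/8}.
\]
The numbers $2\Re\,\bar y_ld_l$ are the diagonal entries of $yd^*+dy^*$, whose squared Frobenius norm is $2+2\theta^2$. So the last sum is at most $(1+\theta^2)/2$, and $\E_aY^2\ge1/5$.

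Let $\Omega=\{|L(d)|>1/10\}$. By \eqref{L2}, the complement of $\Omega$ contributes at most $2\tau^2+2/100$ to $\E_aY^2$. H\"older's inequality, \eqref{L4} and \eqref{scalar} now give
\[
\tfrac1{10}\le\E_a|a\cdot y|^2|a\cdot d|^2\mathbf 1_\Omega\le\eps^{-1/4}\cdot9D\Theta^2\cdot\PP_a(\Omega)^{1/4}.
\]
Hence $\PP_a(\Omega)/10\ge\alpha(\Theta)$.

(ii) Let $U$ be the complex matrix with columns $d_i$. It is an isometry on $\R^k$, so its norm on $\C^k$ is at most $\sqrt2$. Thus $K_1=UU^*$ and $K_2=UU^T$ have squared Frobenius norms at most $2k$, and $\tr K_1=k$. If $|a\cdot y|\ge\tau$, then
\[
\sum_iL(d_i)^2\ge\tfrac12a^TK_1\bar a-\tfrac12|a^TK_2a| .
\]
By \eqref{herm}, \eqref{bil} and Chebyshev's inequality, $a^TK_1\bar a\ge3k/4$ and $|a^TK_2a|\le k/4$ except with probability $Cq(D^2+n^{3/4})/k\le\eps$. The claim follows from \eqref{scalar}.
\end{proof}

\begin{lem}\label{upper}
Suppose that \eqref{L4} holds. With probability at least $1-\eps$ over the points, all $d\in\C^n$ satisfy
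\[
\E_m|a\cdot d|^2\le q^2\|d\|^2\qquad\text{and}\qquad\E_m|a\cdot d|^2\le3\|d\|_{2,1}^2 .
\]
\end{lem}
\begin{proof}
Enlarge the sample to $4n$ points and apply Proposition \ref{tikh} to $a/(3\sqrt{Dq})$. This gives the first bound with the constant $CDq\le q^2$. Next apply it, with $k=m$, to each $P_ra/(3\sqrt D)$. Together with \eqref{L2}, this gives $\E_m|a\cdot d|^2\le(2+CDq^{-1/4})\|d\|^2\le3\|d\|^2$ for $d$ supported in one class. The triangle inequality gives the second bound. The total failure probability is at most $Cq^2/n$.
\end{proof}

The last lemma is deterministic. For data $b\in\R^m$, a norm $\|\cdot\|_*$ and $\mu\ge0$, put
\begin{equation}\label{Phi}
\Phi_v(v')=\frac1m\sum_{j=1}^m\Big|b_j+|a_j\cdot v|^2-2\Re(\overline{a_j\cdot v}\;a_j\cdot v')\Big|+\mu\|v'\|_* .
\end{equation}
This is a convex function of $v'$.

\begin{lem}\label{refine}
Let $b_j=|a_j\cdot y|^2+\be_j$, and let $\mathcal K$ be a compact convex set containing $y$. Suppose that $\alpha,\Lambda>0$ and $S\subset\{1,\dots,m\}$ satisfy
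\begin{enumerate}
\item[(R1)] $\E_m|a\cdot d|^2\le\Lambda\|d\|_*^2$ for all $d$;
\item[(R2)] $2\E_m|\Re(\overline{a\cdot y}\;a\cdot\Delta)|+\mu(\|y+\Delta\|_*-\|y\|_*)\ge\alpha\|\Delta\|_*$ for all $\Delta\in\mathcal K-y$;
\item[(R3)] $m^{-1}\sum_{j\in S}|a_j\cdot y|^2$ and $\nu:=m^{-1}\sum_{j\notin S}|\be_j|$ are at most $\alpha^2/(256\Lambda)$.
\end{enumerate}
Let $\|v_0-y\|_*\le\alpha/(8\Lambda)$, and let $v_{i+1}$ minimize $\Phi_{v_i}$ over $\mathcal K$. Then
\[
\|v_i-y\|_*\le8\nu/\alpha+2^{-i}\|v_0-y\|_* .
\]
\end{lem}
\begin{proof}
Let $d=v_i-y$ and $\Delta=v_{i+1}-y$, and assume $\|d\|_*\le\alpha/(8\Lambda)$. In $\Phi_{v_i}$, the $j$-th residual at $y$ is $r_j=\be_j+|a_j\cdot d|^2$. The residual at $v_{i+1}$ is $r_j-r_j'-r_j''$, where
\[
r_j'=2\Re(\overline{a_j\cdot y}\;a_j\cdot\Delta),\qquad|r_j''|\le2|a_j\cdot d||a_j\cdot\Delta| .
\]
The difference $|r_j-r'_j|-|r_j|$ is at least $|r_j'|-2|r_j|$ and at least $-|r_j'|$. Use the first bound for $j\notin S$ and the second for $j\in S$. By (R1)--(R3) and Cauchy--Schwarz,
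\begin{align*}
0\ge\Phi_{v_i}(v_{i+1})-\Phi_{v_i}(y)
&\ge\alpha\|\Delta\|_*-\frac2m\sum_{j\in S}|r_j'|-2\Lambda\|d\|_*\|\Delta\|_*-2\nu-2\Lambda\|d\|_*^2\\
&\ge\frac\alpha2\|\Delta\|_*-2\nu-\frac\alpha4\|d\|_* .
\end{align*}
So $\|\Delta\|_*\le4\nu/\alpha+\|d\|_*/2\le\alpha/(8\Lambda)$. Induction completes the proof.
\end{proof}

\subsection{The first main result: the linearized problem}
The linearized measurements form an $m\times(2n-1)$ real matrix that is almost square. We show that it embeds $\ell^2$ into $\ell^1$ with a constant independent of $n$.

\begin{theo}\label{first}
Let $g$ be good for the unit vector $y$. With probability at least $1-2\eps$ over the points,
\[
\frac1m\sum_{j=1}^m\big|\Re(\overline{a_j\cdot y}\;a_j\cdot d)\big|\ge q^{-C}\|d\|\qquad\text{for all }d\in T_y .
\]
\end{theo}
\begin{proof}
Let $X_j\in T_y$ represent the restriction to $T_y$ of the functional $L$ formed with $a_j$. Since $\tau\ge q^{-C}$, it suffices to bound $m^{-1}\sum_j|\langle X_j,d\rangle|$ from below. Put
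\[
\alpha=\alpha(\sqrt q),\qquad\delta=\eps\alpha^2/512,\qquad\theta=\eps\delta n/8 .
\]
Then $\alpha,\delta\ge q^{-C}$ and $\delta n\ge n^{7/8}$. Fix a set $S$ of $\lfloor\delta^3n\rfloor$ indices. Split its complement into sets $I_1,I_2$ with $|I_1|\ge(2+15\eps)n$ and $|I_2|\ge2\eps n$.

\textbf{Step 1: the rows in $I_1$ leave few small singular values.} Consider the operator $W=\sum_{j\in I_1}X_jX_j^T$ on $T_y$. Let $U$ be its spectral subspace for the eigenvalues at most $\theta$. Define $U_j$ in the same way for $W_j=W-X_jX_j^T$. By interlacing,
\begin{equation}\label{interlace}
\dim U_j-1\le\dim U\le\dim U_j .
\end{equation}
Call $j\in I_1$ \emph{bad} if $\dim U_j\ge\delta n$ and the projection of $X_j$ onto $U_j$ has squared norm less than $\delta n/4$. The vector $X_j$ is independent of $U_j$. By Lemma \ref{smallball}(ii), the expected number of bad indices is at most $2\eps m\le6\eps n$.

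Let $\psi_j=\langle X_j,(W_j+\theta I)^{-1}X_j\rangle$. The Sherman--Morrison formula gives
\[
\sum_{j\in I_1}\frac{\psi_j}{1+\psi_j}=\tr\,W(W+\theta I)^{-1}\le2n .
\]
Suppose that $\dim U\ge\delta n$. Every index that is not bad then has $\psi_j\ge\delta n/(8\theta)=1/\eps$. So there are at most $2n(1+\eps)$ such indices, and at least $13\eps n$ indices are bad. Markov's inequality gives
\[
\PP(\dim U\ge\delta n)\le6/13 .
\]
By \eqref{interlace}, replacing one $X_j$ changes $\dim U$ by at most $1$. By the bounded differences inequality, a deviation of $\dim U$ from its mean by $\delta n/2$ in a given direction has probability at most $e^{-\delta^2n/6}<1/2$. It follows that $\E\dim U\le3\delta n/2$, and hence
\[
\PP(\dim U\ge2\delta n)\le e^{-\delta^2n/6}.
\]

\textbf{Step 2: the rows in $I_2$ control $U$.} Condition on the rows in $I_1$, and assume $\dim U<2\delta n$. Apply Proposition \ref{contract} to the rows in $I_2$, the unit sphere of $U$ and the function $\min(|\cdot|,1)$. By \eqref{L2},
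\[
\mathcal R\le(2\dim U/|I_2|)^{1/2}\le(2\delta/\eps)^{1/2}=\alpha/16 .
\]
By Lemma \ref{smallball}(i), the mean of $|\langle X_j,d\rangle|$ over $I_2$ is at least $\alpha/2$ for all unit $d\in U$, except with probability $e^{-\eps\alpha^2n/4}\le e^{-\delta^2n/6}$. In that case
\begin{equation}\label{onU}
\sum_{j\in I_2}\langle X_j,d\rangle^2\ge\tfrac12\eps\alpha^2n\|d\|^2,\qquad d\in U .
\end{equation}

\textbf{Step 3: passage to $\ell^1$.} There are at most $(3e/\delta^3)^{\delta^3n}\le e^{\delta^2n/12}$ sets $S$. So, with probability at least $1-2\eps$, the estimate \eqref{onU} holds for every $S$ and the bounds of Lemma \ref{upper} hold as well.

Put $\|d\|_S^2=\sum_{j\notin S}\langle X_j,d\rangle^2$, and write $d=d'+d''$ with $d'\in U$ and $d''\perp U$. The definition of $U$ gives $\theta\|d''\|^2\le\|d\|_S^2$. By \eqref{onU} and Lemma \ref{upper},
\[
(\eps\alpha^2n/2)^{1/2}\|d'\|\le\|d'\|_S\le\|d\|_S+q\sqrt m\,\|d''\| .
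\]
Together these give $\|d\|_S\ge q^{-C}\sqrt n\,\|d\|$ for all $S$ and all $d\in T_y$. Given $d$, let $S$ consist of the indices of the largest $|\langle X_j,d\rangle|$. Each remaining value is at most $|S|^{-1}\sum_j|\langle X_j,d\rangle|$. Therefore
\[
\sum_{j=1}^m|\langle X_j,d\rangle|\ge|S|^{1/2}\|d\|_S\ge q^{-C}n\|d\| .\qedhere
\]
\end{proof}

\subsection{The second main result: recovery from noisy measurements}
By Theorem \ref{first} and Lemma \ref{refine}, it remains to approximate $y=Mx$ with relative error $q^{-C}$. We do so by recovering the part $y_0$ from Lemma \ref{mask}. Put
\[
\lambda=q^{1/16},\qquad\gamma=q^{-1/20},\qquad\mu_0=\frac{\tau\,\alpha(9\sqrt J)}{4\sqrt J}.
\]
Note that $\mu_0\ge\eps^C$, with $C$ independent of $A$ and $B$.

\begin{algo}\label{alg}
The input is $b\in\R^m$ and an integer $h\ge1$. Put $s=(\sigma_{\beta m}(b)/m)^{1/2}$. If $s=0$, return $0$. To \emph{refine $v_0$ with penalty $\mu$} means to run the iteration of Lemma \ref{refine}, with the term $\mu\|v'\|_{2,1}$ in \eqref{Phi} and with
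\[
\mathcal K=\{v:\ \|v\|\le2s,\ \Im(v_0^*v)=0\}.
\]
\begin{enumerate}
\item Let $\tilde b_j$ be the point of $[0,\lambda]$ nearest to $b_j/s^2$. Form $m^{-1}\sum_j\tilde b_j\bar a_ja_j^T-I$ and double its diagonal entries to obtain $Z$. Let $P$ be the sum of the $P_r$ with $\|P_rZP_r\|>\gamma$. Let $v^{(1)}$ be an eigenvector of norm $s$ for the largest eigenvalue of $PZP$.
\item Refine $v^{(1)}$ with penalty $\mu_0s/2$ for $\lceil\log_2n\rceil$ iterations, obtaining $v^{(2)}$.
\item Refine $v^{(2)}$ with penalty $0$ for $h+\lceil A\log_2\rho\rceil$ iterations, obtaining $v^{(3)}$. Return $\tilde x=M^{-1}v^{(3)}$.
\end{enumerate}
\end{algo}

The algorithm solves $q+1$ Hermitian eigenvalue problems and $O(h+\log n)$ second-order cone programs in $O(n)$ variables. It runs in polynomial time in the usual model of real arithmetic. Approximate solutions suffice: in the proof of Lemma \ref{refine}, an additive error $\eta$ in the objective only replaces $\nu$ by $\nu+\eta/2$.

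\begin{theo}\label{second}
Let $n\ge\rho$, $N\ge2n-2$ and $m=\lceil(2+20\eps)n\rceil$. For every nonzero $x\in\C^n$, the following holds with probability at least $1-C\eps$ over the choices in Definition {\rm\ref{design}}. For all $\be\in\R^m$ and $h\ge1$, Algorithm {\rm\ref{alg}} applied to
\[
b_j=\Big|\sum_{l=0}^{n-1}x_l\,M_{l+\kappa_j}g_{l+\kappa_j}\,\omega^{lt_j}\Big|^2+\be_j
\]
returns $\tilde x$ with
\[
\dist(\tilde x,x)\le\rho\,\frac{\sigma_{\beta m}(\be)}{m\|x\|}+2^{-h}\|x\| .
\]
\end{theo}
\begin{proof}
Since $q$ divides $\kappa_j$, we have $b_j=|a_j\cdot y|^2+\be_j$ with $y=Mx$. Fix amplitudes for which Lemma \ref{mask} applies. The algorithm and the claim are homogeneous, so we may assume $\|y_0\|=1$. Then
\[
\|y-y_0\|\le\sqrt q/\rho,\qquad1\le\|y\|\le3/2,\qquad\rho^{-A}\le\|x\|\le3/2 .
\]
The chirps are independent of the amplitudes. Fix $g$ that is good for $y_0$ and for $y/\|y\|$. Put $Y_j=|a_j\cdot y_0|^2$. We assume that the conclusion of Lemma \ref{upper} holds, that the conclusion of Theorem \ref{first} holds for $y/\|y\|$, and that
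\begin{equation}\label{emp}
|\E_mY-1|\le1/q,\qquad\E_mY^2+\E_m|a\cdot y|^4\le\eps^{-2}.
\end{equation}
The last two conditions follow from \eqref{scalar} by Chebyshev's and Markov's inequalities. We shall also assume \eqref{cov}, \eqref{ui} and \eqref{cone} below. None of these events involves $\be$, and the probability that any of them fails is at most $C\eps$.

Let $\nu=\sigma_{\beta m}(\be)/m$, and let $S$ attain the minimum in the definition of $\sigma_{\beta m}(\be)$. Suppose first that $\nu>\beta$. Then $s^2\le\E_m|a\cdot y|^2+\nu\le3q^2+\nu$, and
\[
\dist(\tilde x,x)\le2s+3/2\le Cq^2\nu/\beta\le\rho\nu/\|x\| .
\]
So assume $\nu\le\beta$. By Lemma \ref{upper}, $\E_m\big||a\cdot y|^2-Y\big|\le3q^{5/2}/\rho\le\beta$. Thus the data are also noisy measurements of $y_0$:
\begin{equation}\label{noise0}
\frac1m\sum_{j\notin S}|b_j-Y_j|\le2\beta .
\end{equation}

\textbf{Step 1: the spectral estimate.} By \eqref{emp} and Cauchy--Schwarz, any $2\beta m$ indices contribute at most $\sqrt{2\beta}/\eps$ to $\E_mY$. With \eqref{noise0} this gives $|s^2-1|\le2/q$. Hence the numbers $\delta_j=|\tilde b_j-\min(Y_j,\lambda)|$ satisfy
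\begin{equation}\label{deltas}
0\le\delta_j\le\lambda,\qquad\E_m\delta\le\lambda\beta+4\beta+|s^{-2}-1|\,\E_mY\le C/q .
\end{equation}

Put $\|K\|_{\rm bl}=\max_{r,r'}\|P_rKP_{r'}\|$. Apply Proposition \ref{tikh} to the restrictions of the vector $\min(Y,\lambda)^{1/2}\,\bar a/(C\sqrt{D\lambda})$ to unions of at most two classes. Except with probability $Cq^3/n$,
\begin{equation}\label{cov}
\big\|(\E_m-\E_a)\min(Y,\lambda)\,\bar aa^T\big\|_{\rm bl}\le CD\lambda q^{-1/4}.
\end{equation}
By \eqref{L4} and \eqref{scalar}, the bias caused by truncation is
\begin{equation}\label{bias}
\|\E_a(Y-\lambda)_+\bar aa^T\|_{\rm bl}\le9D\,(\E_aY^4/\lambda^2)^{1/2}\le9D\eps^{-1/2}/\lambda .
\end{equation}

To treat the $\delta_j$, let $d$ range over the unit vectors supported in a single class, and put $F_d=(\Re\,a\cdot d)^2$. Except with probability $\eps$, Proposition \ref{tikh} gives $|(\E_m-\E_a)F_d|\le CDq^{-1/4}$, and Proposition \ref{contract} with \eqref{rad} gives $|(\E_m-\E_a)\min(F_d,\lambda^2)|\le C\lambda^2q^{-1/4}$, both for all such $d$. Also $\E_a(F_d-\lambda^2)_+\le81D^2/\lambda^2$ by \eqref{L4}. Hence
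\begin{equation}\label{ui}
\sup_d\E_m(F_d-\lambda^2)_+\le CD^2q^{-1/8}.
\end{equation}
Since $|a\cdot d|^2=F_d+F_{\bi d}$, it follows from \eqref{deltas} and \eqref{ui} that
\[
\E_m\,\delta|a\cdot d|^2\le2\lambda^2\E_m\delta+C\lambda D^2q^{-1/8}\le CD^2q^{-1/16}.
\]
By Cauchy--Schwarz, replacing $\min(Y_j,\lambda)$ by $\tilde b_j$ changes the empirical matrix by at most $CD^2q^{-1/16}$ in the norm $\|\cdot\|_{\rm bl}$.

Combine this with \eqref{cov}, \eqref{bias} and \eqref{GH}. Doubling the diagonal turns $y_0y_0^*-\frac12\diag(|(y_0)_l|^2)$ into $y_0y_0^*$, and it at most doubles $\|\cdot\|_{\rm bl}$. We obtain
\[
\|Z-y_0y_0^*\|_{\rm bl}\le CD^2q^{-1/16}\le\gamma .
\]
So every class selected by $P$ meets the support of $y_0$, and every other class has $\|P_ry_0\|^2\le2\gamma$. It follows that
\[
\|PZP-y_0y_0^*\|\le J\gamma+2\sqrt{2J\gamma}\le5\sqrt{J\gamma}.
\]
The unit vector $u=v^{(1)}/s$ therefore lies in the range of $P$ and satisfies $|u^*y_0|^2\ge1-10\sqrt{J\gamma}$. Rotate $x$, and with it $y$ and $y_0$, so that $(v^{(1)})^*y_0>0$. Such rotations affect neither the data nor our events. As $v^{(1)}-y_0$ is supported in at most $J$ classes,
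\begin{equation}\label{init}
\|v^{(1)}-y_0\|_{2,1}\le C\sqrt J\,(J\gamma)^{1/4}\le q^{-1/100}.
\end{equation}

\textbf{Step 2: recovery of the dominant classes.} Apply Lemma \ref{smallball}(i), Proposition \ref{contract} and \eqref{rad} to the functional $L$ for $y_0$, with $\Theta=9\sqrt J$. The deviation is at most $(8\Theta+1)q^{-1/4}\le\alpha(\Theta)/2$, except with probability $e^{-2m/\sqrt q}$. Hence
\begin{equation}\label{cone}
\E_m|\Re(\overline{a\cdot y_0}\;a\cdot d)|\ge2\mu_0\sqrt J\,\|d\|\qquad\text{if }d\in T_{y_0},\ \ \|d\|_{2,1}\le9\sqrt J\|d\| .
\end{equation}

We check (R2) for $y_0$, the norm $\|\cdot\|_{2,1}$ and $\mu=\mu_0s/2\in[\mu_0/4,\mu_0]$. Note that $y_0\in\mathcal K$, and let $\Delta\in\mathcal K-y_0$. Since $y_0$ is supported in at most $J$ classes,
\[
\|y_0+\Delta\|_{2,1}-\|y_0\|_{2,1}\ge\|\Delta\|_{2,1}-2\sqrt J\|\Delta\| .
\]
If $\|\Delta\|_{2,1}\ge4\sqrt J\|\Delta\|$, the left-hand side of (R2) is therefore at least $\mu\|\Delta\|_{2,1}/2$. Otherwise put $d=\Delta-\bi\Im(y_0^*\Delta)y_0\in T_{y_0}$. We have $\Im((v^{(1)})^*\Delta)=0$, so \eqref{init} gives $|\Im(y_0^*\Delta)|\le\|\Delta\|/2$. Hence $\|d\|\ge\|\Delta\|/2$ and $\|d\|_{2,1}\le9\sqrt J\|d\|$. The first term in (R2) is the same for $d$ as for $\Delta$, and by \eqref{cone} it is at least $2\mu\sqrt J\|\Delta\|$. In both cases (R2) holds with $\alpha=\mu_0/8$.

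Condition (R1) holds with $\Lambda=3$. Condition (R3) follows from \eqref{noise0} and the bound $m^{-1}\sum_{j\in S}Y_j\le\sqrt\beta/\eps$. The starting point is close enough by \eqref{init}, because $\mu_0\ge\eps^C$. Lemma \ref{refine} gives
\begin{equation}\label{mid}
\|v^{(2)}-y\|\le128\beta/\mu_0+1/n+\sqrt q/\rho\le\sqrt\beta .
\end{equation}

\textbf{Step 3: recovery of the whole signal.} Rotate again so that $(v^{(2)})^*y>0$. Then \eqref{mid} still holds, and $y$ belongs to the new set $\mathcal K$. For $\Delta\in\mathcal K-y$ we have $|\Im(y^*\Delta)|\le\|\Delta\|/2$, so the projection of $\Delta$ onto $T_{y/\|y\|}$ has norm at least $\|\Delta\|/2$. By Theorem \ref{first}, (R2) holds for the Euclidean norm with $\mu=0$ and $\alpha=q^{-C}$. Condition (R1) holds with $\Lambda=q^2$. Condition (R3) and the condition on the starting point follow from $\nu\le\beta$, \eqref{emp} and \eqref{mid}. Lemma \ref{refine} gives
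\[
\|v^{(3)}-y\|\le q^C\nu+2^{-h}\rho^{-A}.
\]
Since $\|M^{-1}\|\le1$ and $\rho^{-A}\le\|x\|\le3/2$, the theorem follows.
\end{proof}

\begin{rem}
The vector $x$ in Theorem \ref{second} is arbitrary. If it is read as a time signal, the data are samples of its aperiodic STFT with the sliding window $(M_lg_l)$. Thus each vector in $\C^n$ is stably and efficiently recovered from $(2+20\eps)n$ STFT magnitudes, while $2n$ are needed for almost-everywhere uniqueness alone \cite{Xu}.
\end{rem}

\begin{proof}[Proof of Theorem {\rm\ref{main}(1)}]
Apply Theorem \ref{second} with $c\eps$ in place of $\eps$, with $n=\lfloor N/2\rfloor+1$, and with $x=(\widehat\bz_0,\dots,\widehat\bz_{n-1})$. If $c$ is small and $C_0$ is large, then $n\ge\rho$, $N\le m\le(1+\eps)N$, and the failure probability is at most $\eps$. By \eqref{fourier}, multiplying the data by $N^2/c_\bw^2$ puts them in the required form. Since $\|\widehat\bw\|^2=N$, we have $c_\bw^{-2}\le2\rho^{2A}$. Let $\tilde\bz$ be the inverse DFT of $\tilde x$ padded with zeros. As $\|x\|=\sqrt N\|\bz\|$,
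\[
\dist(\tilde\bz,\bz)\le2\rho^{2A+1}\,\frac{\sigma_{\beta m}(\be)}{\|\bz\|}+2^{-h}\|\bz\| .
\]
Finally, $2\rho^{2A+1}$ and $1/\beta$ are bounded by a fixed power of $1/\eps$.
\end{proof}

\subsection{The third main result: lower bounds}
These bounds hold for all measurement vectors, whether or not they come from an STFT. We equip $\C_A^N$ with its standard Gaussian measure.

\begin{theo}\label{third}
Let $N\ge8$ and $m\le3N/2$. Let $\varphi_1,\dots,\varphi_m\in\C^N$ be unit vectors, and put $b(\bz)=(|\varphi_j^*\bz|^2)_j$. Suppose that a set $\mathcal G\subset\C^N_A\setminus\{0\}$ has measure at least $1/2$, and that
\begin{equation}\label{pair}
\dist(\bz,\bz')\le K\,\|b(\bz)-b(\bz')\|_1/\|\bz\|\qquad\text{for all }\bz,\bz'\in\mathcal G .
\end{equation}
Then $m\ge N-1$ and $K\ge\frac1{14}\sqrt{m/(m-N+2)}$.
\end{theo}
\begin{proof}
The mean of $\|b(\bz)\|_1/\|\bz\|^2$ is at most $2m/N\le3$, so this ratio exceeds $12$ on a set of measure at most $1/4$. Choose a Lebesgue density point $\bz\in\mathcal G$ of $\mathcal G$ with $\|b(\bz)\|_1\le12\|\bz\|^2$. Let $\mathcal J$ be the derivative of $b$ at $\bz$. Its $j$-th row has norm at most $2|\varphi_j^*\bz|$, so $\|\mathcal J\|_F^2\le48\|\bz\|^2$.

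Let $d\in\C_A^N$ be a unit vector with $\Im(\bz^*d)=0$. Since $\bz$ is a density point, $\mathcal G$ contains points $\bz+t_id_i$ with $t_i\downarrow0$ and $d_i\to d$. For these points $\dist(\bz,\bz+t_id_i)/t_i\to1$. Thus \eqref{pair} gives
\begin{equation}\label{jac}
\|\bz\|\le K\|\mathcal Jd\|_1 .
\end{equation}
So $\mathcal J$ is injective on a space of dimension at least $N-1$, and $m\ge N-1$.

Put $k=m-N+2$, so that $2\le2k\le m$. The squared norms of the $2k$ shortest rows of $\mathcal J$ sum to at most $96k\|\bz\|^2/m$. The vectors $d\in\C_A^N$ that satisfy $\Im(\bz^*d)=0$ and are annihilated by the other rows form a space of dimension at least $N-1-(m-2k)>k$. Averaging over an orthonormal basis of this space, we find a unit vector $d$ in it with $\|\mathcal Jd\|^2\le96\|\bz\|^2/m$. As $\mathcal Jd$ has at most $2k$ nonzero entries, $\|\mathcal Jd\|_1\le14\sqrt{k/m}\,\|\bz\|$. Now use \eqref{jac}.
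\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{main}(2)}]
Suppose that a random scheme with $m\le(1+\eps)N$ has the guarantee in part (1), with a factor $K$ in place of $\eps^{-C_0}$. By Fubini's theorem, one realization succeeds on a set $\mathcal G$ of measure at least $1/2$. Let $\bz,\bz'\in\mathcal G$. The exact data of $\bz'$ are noisy data of $\bz$, with $\be=b(\bz')-b(\bz)$. Applying the guarantee to both signals and letting $h\to\infty$ gives \eqref{pair}. By Theorem \ref{third}, $m\ge N-1$. Since $\eps N\ge2$, we have $m/(m-N+2)\ge1/(4\eps)$, and so $K\ge\eps^{-1/2}/28$.
\end{proof}

\section{Conclusion}
With a suitable random window, stability and efficiency do not raise the asymptotic number of STFT magnitudes needed for an analytic signal above its dimension $N$. With $(1+\eps)N$ measurements, the best possible noise amplification lies between $c\eps^{-1/2}$ and $\eps^{-C_0}$, and a polynomial-time algorithm attains the upper bound. We have not determined the exact exponent. We also do not know whether the window can be taken analytic or deterministic.

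\begin{thebibliography}{99}
\bibitem{Alltop} W. O. Alltop, Complex sequences with low periodic correlations, \emph{IEEE Trans. Inform. Theory} 26 (1980), 350--354.
\bibitem{AKO} A. Andoni, R. Krauthgamer and K. Onak, Streaming algorithms via precision sampling, \emph{Proc. FOCS} 2011.
\bibitem{BCE} T. Bendory, C. Cheng and D. Edidin, Near-optimal bounds for signal recovery from blind phaseless periodic short-time Fourier transform, arXiv:2112.02836.
\bibitem{CL} E. J. Cand\`es and X. Li, Solving quadratic equations via PhaseLift when there are about as many equations as unknowns, \emph{Found. Comput. Math.} 14 (2014), 1017--1026.
\bibitem{CC} Y. Chen and E. J. Cand\`es, Solving random quadratic systems of equations is nearly as easy as solving linear systems, \emph{Comm. Pure Appl. Math.} 70 (2017), 822--883.
\bibitem{dlPG} V. H. de la Pe\~na and E. Gin\'e, \emph{Decoupling: From Dependence to Independence}, Springer, 1999.
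\bibitem{DR} J. C. Duchi and F. Ruan, Solving (most) of a set of quadratic equalities: composite optimization for robust phase retrieval, \emph{Inf. Inference} 8 (2019), 471--529.
\bibitem{Esseen} C.-G. Esseen, On the Kolmogorov--Rogozin inequality for the concentration function, \emph{Z. Wahrsch. Verw. Gebiete} 5 (1966), 210--216.
\bibitem{GUD} V. Guillemet, M. Unser and J. Dong, Multiscale method for subsampled random phase retrieval, arXiv:2612.30894.
\bibitem{HMW} T. Heinosaari, L. Mazzarella and M. M. Wolf, Quantum tomography under prior information, \emph{Comm. Math. Phys.} 318 (2013), 355--374.
\bibitem{HES} K. Huang, Y. C. Eldar and N. D. Sidiropoulos, Phase retrieval from 1D Fourier measurements: convexity, uniqueness, and algorithms, \emph{IEEE Trans. Signal Process.} 64 (2016), 6105--6117.
\bibitem{JEH} K. Jaganathan, Y. C. Eldar and B. Hassibi, STFT phase retrieval: uniqueness guarantees and recovery algorithms, \emph{IEEE J. Sel. Topics Signal Process.} 10 (2016), 770--781.
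\bibitem{KM} V. Koltchinskii and S. Mendelson, Bounding the smallest singular value of a random matrix without concentration, \emph{Int. Math. Res. Not.} (2015), 12991--13008.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem{LWH} Y. Li, H. Wang and D. Han, The uniqueness of phase retrieval of analytic signals from very few STFT measurements, arXiv:2205.07445.
\bibitem{LN} R. Lidl and H. Niederreiter, \emph{Finite Fields}, 2nd ed., Cambridge University Press, 1997.
\bibitem{LPRTV} A. E. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann and R. Vershynin, Euclidean embeddings in spaces of finite volume ratio via random matrices, \emph{J. Reine Angew. Math.} 589 (2005), 1--19.
\bibitem{MLKZ} A. Maillard, B. Loureiro, F. Krzakala and L. Zdeborov\'a, Phase retrieval in high dimensions: statistical and computational phase transitions, arXiv:2006.05228.
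\bibitem{Marple} S. L. Marple, Computing the discrete-time ``analytic'' signal via FFT, \emph{IEEE Trans. Signal Process.} 47 (1999), 2600--2603.
\bibitem{McD} C. McDiarmid, On the method of bounded differences, in \emph{Surveys in Combinatorics}, Cambridge University Press, 1989, 148--188.
\bibitem{MAS} A. Mecozzi, C. Antonelli and M. Shtaif, Kramers--Kronig coherent receiver, \emph{Optica} 3 (2016), 1220--1227.
\bibitem{PHV} P. Pascual Cobo, K. Hsieh and R. Venkataramanan, Bayes-optimal estimation in generalized linear models via spatial coupling, arXiv:2309.08404.
\bibitem{PS} G. E. Pfander and P. Salanevich, Robust phase retrieval algorithm for time-frequency structured measurements, \emph{SIAM J. Imaging Sci.} 12 (2019), 736--761.
\bibitem{PYB} V. Pohl, F. Yang and H. Boche, Phase retrieval from low-rate samples, arXiv:1311.7045.
\bibitem{SZB} M. J. Song, I. Zadik and J. Bruna, On the cryptographic hardness of learning single periodic neurons, \emph{Proc. NeurIPS} 2021.
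\bibitem{SV} N. Srivastava and R. Vershynin, Covariance estimation for distributions with $2+\eps$ moments, \emph{Ann. Probab.} 41 (2013), 3081--3111.
\bibitem{Tikh} K. Tikhomirov, Sample covariance matrices of heavy-tailed distributions, \emph{Int. Math. Res. Not.} (2018), 6254--6289; arXiv:1606.03557.
\bibitem{Xu} Z. Xu, The minimum number of measurements for almost-everywhere complex phase retrieval, arXiv:2608.15003.
\end{thebibliography}
\end{document}
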